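# Can Random Nonlinear Networks Store Long Input Streams in an Arbitrary Basis?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random linear network can store $L$ input streams of length $N$, jointly $K$-sparse in a basis, in $O(K\mu^2\log^5(NL))$ nodes. The coherence factor $\mu^2$ is of order $N$ for oscillatory inputs. We show that this penalty is forced on networks that start at rest, and that ongoing activity removes it. Any time-invariant network that starts at a fixed point, is differentiable there, and embeds Fourier-sparse inputs with bounded condition number needs $\Omega(NK\log(eL/K))$ nodes, for $K\le L$ and $K,N$ above a constant. This order is attained. We then join two random linear orthogonal populations by a layer of nonlinear units and let one population oscillate freely. With high probability, this network stores all bounded-amplitude inputs that are $K$-sparse in any one fixed basis, with efficient and noise-robust recovery. It needs $O(K\log(NL))$ nodes with sine units and $O(K\log^4(NL))$ with tanh or ReLU units. If $N$ is at most polynomial in the network size, $O(K\log(NL))$ nodes suffice for every non-affine activation satisfying a mild regularity condition. Bounded inputs of rank $R$ need $O(R(N+L)\log(NL))$ nodes. No coherence appears in these upper bounds.**

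***Index Terms*—Short-term memory, nonlinear networks, ongoing activity, sparse and low-rank signals, coherence**

## I. Introduction

A recurrent network can compute with past inputs only if its present state retains them. The usual model for this short-term memory (STM) has $M$ nodes that evolve as

$$x[n]=f\big(Wx[n-1]+Zs[n]\big),\tag{1}$$

where $s[n]\in\mathbb R^L$ holds one sample of each stream, $W$ and $Z$ are random, and $f$ acts on each node [2]. For linear $f$, Charles, Yin and Rozell [1] showed that $x[N]$ stably determines every input that is $K$-sparse in a basis $\Psi$ once

$$M\gtrsim K\,\mu^2(\Psi)\log^5(NL).\tag{2}$$

Here $\mu(\Psi)$ measures how closely the basis elements resemble sinusoids.

This result leaves two questions. First, $\mu^2$ is of order $N$ for sums of tones, so (2) gives no compression in time for rhythmic inputs. Simulations in [7] confirm that these networks fail on such inputs. Could other weights do better? Second, the networks used in practice are nonlinear, and [7] leaves their analysis open. Can a nonlinear network have a guarantee like (2)?

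The two questions turn out to be linked. We prove that the coherence penalty holds for all weights and all smooth nonlinearities, provided the network starts at a fixed point. For example, embedding $L$ streams that contain $L$ tones in total, with bounded condition number and $N,L$ large, takes $\Omega(NL)$ nodes. That is the cost of recording every sample.

We then exhibit a random nonlinear network, driven by its own oscillations, that stores the same inputs at bounded amplitude in $O(L\log(NL))$ nodes. Its weights are untrained, constant in time, and independent of the basis. Its connectivity has a block structure, with a nonlinear layer between two linear recurrent populations. For ReLU units it is an exact instance of (1).

## II. Background

### A. Network memory

For unstructured inputs, the recoverable history is no longer than the number of nodes [3], [4]. A related bound for linear recurrences on a copy task appears in [9]. Ganguli and Sompolinsky [5] predicted that sparsity overcomes this limit, and Charles, Yap and Rozell [6] proved it for one stream. Sparse reconstruction from a linear state also enters the theory of state-space models [8].

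Nonlinearity is often found to trade off against memory [10], although it can extend memory in noise by correcting errors [11]. Here it allows compression that no linear network can achieve stably.

### B. Restricted isometries for STM

A matrix $A$ has the restricted isometry property (RIP) if $\|Av\|_2/\|v\|_2$ is nearly constant over $2K$-sparse $v$. Given $x=As+\epsilon$ with $\|\epsilon\|_2\le\varepsilon$, the program

$$\hat s=\arg\min_v\|\Psi^Tv\|_1\quad\text{subject to}\quad\|x-Av\|_2\le\varepsilon\tag{3}$$

then recovers $s$ stably [22]. Bound (2) is an RIP statement. For inputs of rank $R$, the corresponding recovery guarantee in [7] requires $M\gtrsim R(N+\mu_L^2L)\log^3(NL)$, where the coherence $\mu_L^2$ can be of order $N/R$. Sharper RIP estimates for Fourier sampling [12], [13] address logarithmic factors and do not remove coherence.

### C. Modulation and other tools

Multiplying a signal by an external random sequence is a known way to remove coherence [14]–[16], and it motivates our construction. In our setting the modulation must come from the network itself, whose size may be logarithmic in $N$. Oscillatory drive has also been used to stabilize reservoirs [17].

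Our proofs borrow the use of weak moment conditions from [18] and of secant sets from [21]. The decoder is a nonlinear iterative thresholding method [19], analyzed through an approximate inversion estimate in the spirit of [20].

Throughout, $N\ge2$ and $j=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. An input is a matrix $s=(s[1],\dots,s[N])\in\mathbb R^{L\times N}$, and $\|s\|_2$ is its Frobenius norm. Bases are orthonormal. We write

$$\mathcal B_r=\{s:\max_n\|s[n]\|_2\le r\}.$$

## III. Network models

### A. Networks at rest

Consider any time-invariant network $x[n]=\mathcal G(x[n-1],s[n])$ on $\mathbb R^M$. We say that it is *at rest* if $\mathcal G(x[0],0)=x[0]$ and $\mathcal G$ is differentiable at $(x[0],0)$. Examples are all linear networks and all tanh networks of the form (1), started at zero. For every network, $F(s)$ denotes the noiseless value of $x[N]$.

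### B. Networks with ongoing activity

Fix an orthonormal basis $e_1,e_1',\dots,e_m,e_m'$ of $\mathbb R^{2m}$. Let $W$ rotate each plane $(e_i,e_i')$ by an independent uniform angle $w_i$. This is the connectivity ensemble of [1]. Let $V$ be an independent copy of $W$, and set $U=[e_1,\dots,e_m]$.

Independently, draw $Z\in\mathbb R^{m\times L}$ with i.i.d. standard Gaussian entries and $B\in\mathbb R^{m\times2m}$ with i.i.d. centered Gaussian entries of variance $\sigma^2$. The *active network* is

$$\begin{aligned}u[n]&=Vu[n-1],\\ x[n]&=Wx[n-1]+m^{-1/2}\,U f\big(Bu[n]+Zs[n]\big),\end{aligned}\tag{4}$$

with $u[0]=m^{-1/2}\sum_ie_i$ and $x[0]=0$. Counting the nonlinear units, it has $M=5m$ nodes. As in [1], noise is represented by its cumulative effect on the final state, so we observe $F(s)+\epsilon$.

Call $f$ *admissible* if it is 1-Lipschitz and $f'$ has total variation at most 1 on each interval of length 1. Sine, tanh and ReLU are admissible. For such $f$, averaging over the $w_i$ and then over $Z$ gives

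$$\mathbb E\|F(s)-F(s')\|_2^2\le\|s-s'\|_2^2.\tag{5}$$

The network therefore has at most unit mean-square gain, which fixes the scale of our noise bounds.

For ReLU, (4) is realized exactly by (1) with $9m$ nodes. Represent each linear coordinate $y$ by the pair $f(y),f(-y)$, whose difference is $y$. At time $n$, store $u[n]$ together with

$$g[n]=f(BVu[n-1]+Zs[n]),\qquad x'[n]=W\big(x'[n-1]+m^{-1/2}Ug[n-1]\big),$$

where $g[0]=0$ and $x'[0]=0$. Then $x[N]=x'[N]+m^{-1/2}Ug[N]$ is a linear readout of norm at most 2.

Our decoder reads the state through the quantities

$$\ell_i(x)=\sqrt{2m}\,e_i^TWx,\qquad \|x\|_\circ=\frac1m\sum_{i=1}^m|\ell_i(x)|\le\sqrt2\,\|x\|_2.\tag{6}$$

## IV. STM at rest and with ongoing activity

Call an input *$K$-Fourier-sparse* if its streams have at most $K$ nonzero coefficients in total in the real Fourier basis of $\mathbb R^N$.

**Theorem IV.1.** *Suppose that a network at rest has $M$ nodes. Suppose that for some seminorm $\|\cdot\|$ on $\mathbb R^M$ and some $\Gamma\ge1$,*

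$$\|s\|_2\le\|F(s)-F(0)\|\le\Gamma\|s\|_2\tag{7}$$

*for all $K$-Fourier-sparse $s$ in a neighborhood of zero. If $K,N\ge C\log(2\Gamma)$, then with $k=\min(K,L)$,*

$$M\ge c\,\frac{Nk\log(eL/k)}{\log^3(2\Gamma)}.$$

*Conversely, a linear network with at most $CNk\log(eL/k)$ nodes satisfies (7) in the Euclidean norm with $\Gamma=2$.*

Thus, for the Fourier basis and $K\le L$, the product $K\mu^2$ in (2) cannot be improved by training, non-normal connectivity or smooth nonlinearity.

We analyze the active network in three regimes. In the table, $C_0,c_0$ are absolute constants, and $\kappa(f,\beta)\in(0,1]$ depends only on $f$ and $\beta$.

| Regime | Activation | Length | $\sigma$ | $\kappa$ | $p_0$ |
|---|---|---|---|---|---|
| A | sine | any | $2\sqrt{\log N}$ | $1/8$ | $2Ne^{-m/128}$ |
| B | tanh or ReLU | any | $C_0\sqrt{\log N}$ | $c_0/\sqrt{\log N}$ | $2Ne^{-m/128}$ |
| C | admissible, not affine | $N\le m^\beta$ | $1$ | $\kappa(f,\beta)$ | $2Ne^{-\sqrt m/2}$ |

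Put $r=\sqrt\kappa/20$ and $\eta=10^{-8}\kappa^3/(NL)$. Let $\mathcal N(S)$ be the least number of sets of diameter at most $\eta$ that cover $S$. For a set $T$ of inputs, define its secant set

$$T'=\{(s-s')/\|s-s'\|_2:\ s,s'\in T,\ s\ne s'\}.$$

**Theorem IV.2.** *Consider the network (4) in any of the three regimes.*

*(a) Fix any $T\subset\mathcal B_r$ with at least two elements, and suppose that*

$$m\ge C\kappa^{-4}\log\big(\mathcal N(T)\,\mathcal N(T')\big).$$

*With probability at least $1-p_0-e^{-c\kappa^4m}$, all $s,s'\in T$ satisfy*

$$c\kappa^2\|s-s'\|_2\le\|F(s)-F(s')\|_2\le3\sqrt{NL}\,\|s-s'\|_2.\tag{8}$$

*(b) Let $T$ consist either of the inputs in $\mathcal B_r$ that are $K$-sparse in a fixed basis $\Psi$, with $D=K$, or of those of rank at most $R$, with $D=R(N+L)$. Suppose that*

$$m\ge C\kappa^{-6}D\log(NL/\kappa).$$

*With probability at least $1-p_0-3(NL)^{-3}$, the following holds for all $s\in T$, all $\varepsilon\ge0$ and all $\|\epsilon\|_2\le\varepsilon$. Given $F(s)+\epsilon$ and $\varepsilon$, the decoder of Section V-D, run for at most $k$ iterations, returns $\hat s$ with*

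$$\|\hat s-s\|_2\le\max\big\{C\kappa^{-2}\varepsilon,\ 2^{-k}r\sqrt N\big\}.$$

*Each iteration uses one simulation of the network, matrix-vector products, clipping, and one hard thresholding or truncated singular value decomposition.*

In regimes A and C, $\kappa$ is a constant. The node count is then $O(D\log(NL))$, and neither the noise amplification nor the permitted amplitude depends on $N$ or $L$. For low-rank inputs $m\ge N$, so regime C always applies with $\beta=1$.

The sparse count in regimes A and C is optimal in order when, for example, $K\le(NL)^{0.9}$. Section V-F shows that (5) and a constant lower bound in (8) force $M\gtrsim K\log(eNL/K)$. It also shows that, for sine and tanh, the lower bound in (8) survives weak feedback from $x$ into the nonlinear units.

The uniform upper bound in (8) is polynomial, so (8) is not an RIP. The separation from Theorem IV.1 holds nonetheless. If $K\le L$ and $K,N\ge C\log(NL)$, a network at rest needs $\Omega(NK/\log^3(NL))$ nodes even to match the conditioning of regime A or B. With sine or tanh units, (4) is itself at rest if we set $u[0]=0$. The improvement therefore comes from the initial state alone.

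A gated variant achieves constant conditioning in the seminorm (6), with no limit on amplitude. Replace the second line of (4) by

$$x[n]=Wx[n-1]+m^{-1/2}U\operatorname{diag}(\cos Bu[n])\,Zs[n].\tag{9}$$

Its final state is a linear function $As$ of the input, namely the derivative at zero of the sine network.

**Theorem IV.3.** *Fix a basis $\Psi$, let $\sigma=2\log(NL)$, and suppose that*

$$C\big(K+\log^2(NL)\big)\log(NL)\le m\le NL.$$

*With probability at least $1-3(NL)^{-2}$, the network (9) satisfies $c\|v\|_2\le\|Av\|_\circ\le5\|v\|_2$ for all $v$ that are $2K$-sparse in $\Psi$. On the same event, for every input $s$ and all $\|\epsilon\|_2\le\varepsilon$, program (3) gives*

$$\|\hat s-s\|_2\le C\varepsilon+\|\Psi^T(s-s_K)\|_1/\sqrt K,$$

*where $s_K$ is the best $K$-term approximation of $s$.*

## V. Proofs

### A. The limit for networks at rest

The idea is that applying a polynomial in $W$ to the state filters the input after it has been stored. A network that can store any one frequency band can therefore store all bands at once.

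We use two standard facts.

*Packing.* For $1\le k'\le L$ there are at least $\exp(ck'\log(eL/k'))$ unit $k'$-sparse vectors in $\mathbb R^L$ at mutual distance at least 1. Use [22, Lemma 10.12] if $L\ge8k'$, and a Gilbert–Varshamov code of sign vectors otherwise.

*Volume.* In a seminormed space of real dimension $n$, a ball of radius $R_0$ contains at most $(1+2R_0/\delta)^n$ points at mutual distance at least $\delta$.

*Proof of Theorem IV.1.* Let $W$ and $Z$ be the partial derivatives of $\mathcal G$ at $(x[0],0)$. The derivative of $F$ at zero is

$$As=\sum_{i=0}^{N-1}W^iZs[N-i].$$

Letting the amplitude tend to zero in (7) gives the same inequalities for $A$ on all $K$-Fourier-sparse inputs.

Identify a complex input with the vector polynomial $P(t)=\sum_is[N-i]t^i$. For a scalar polynomial $g$,

$$A(gP)=g(W)AP\qquad\text{if }\deg g+\deg P<N.\tag{10}$$

With $\zeta=e^{2\pi j/N}$, we have $\|P\|_2^2=N^{-1}\sum_i\|P(\zeta^i)\|_2^2$. Extend the seminorm to $\mathbb C^M$, viewed as a real space, by $\|x+jy\|=\|x\|+\|y\|$. If the array $(P(\zeta^i))_i$ has at most $K/2$ nonzero entries, then the real and imaginary parts of $P$ are $K$-Fourier-sparse. Hence

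$$\|P\|_2\le\|AP\|\le2\Gamma\|P\|_2.\tag{11}$$

Let $q=\lceil C_1\log(2\Gamma)\rceil$ and $\theta=18\cdot4^{-q}$. Choose the absolute constant $C_1$ so that $q\ge3$ and $2\Gamma(8q+2)\theta\le1/2$. By hypothesis we may assume $N,K\ge32q$. Set

$$n_0=\lceil N/(2q)\rceil,\qquad J=\lfloor N/(8q)\rfloor,\qquad k'=\min\{L,\lfloor K/(32q)\rfloor\}.$$

For $0\le b<J$ define the filter

$$g_b(t)=\Big(\frac1{n_0}\sum_{i=0}^{n_0-1}(\zeta^{-8qb}t)^i\Big)^q.$$

It has degree less than $N/2$, modulus at most 1 on the unit circle, and value 1 at $\zeta^{8qb}$.

Let $I_b$ be the set of indices at cyclic distance less than $4q$ from $8qb$. These bands are disjoint. At cyclic distance $\delta$, summing the geometric series gives $|g_b(\zeta^i)|\le(q/\delta)^q$. Since $2\sum_{\delta\ge4q}(q/\delta)^q\le\theta$,

$$\sum_{i\notin I_b}|g_b(\zeta^i)|\le\theta\ \text{ for each }b,\qquad\sum_{b:\,i\notin I_b}|g_b(\zeta^i)|\le\theta\ \text{ for each }i.\tag{12}$$

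Take a tuple $v=(v_b)_{b<J}$ of $2k'$-sparse vectors in $\mathbb R^L$. Put $P_v=\sqrt N\sum_bv_bg_b$ and $|v|=\max_b\|v_b\|_2$. Fix $b$, and split $g_bP_v$ into pieces indexed by a frequency $i$ and a summand $b'$ of $P_v$.

The pieces with $b'=b$ and $i\in I_b$ together have at most $16qk'\le K/2$ nonzero Fourier entries. Their sum has norm between $\|v_b\|_2$ and $\sqrt{8q}\,\|v_b\|_2$. Each remaining piece has at most $2k'$ nonzero Fourier entries and norm $\|v_{b'}\|_2|g_b(\zeta^i)g_{b'}(\zeta^i)|$. By (12), these norms sum to at most

$$\big(8q\theta+\theta(1+\theta)\big)|v|\le(8q+2)\theta|v|.$$

Apply (11) to the main sum and to each remaining piece. Using (10) and maximizing over $b$, we obtain

$$\tfrac12|v|\le\max_b\|g_b(W)AP_v\|\le7\sqrt q\,\Gamma|v|.\tag{13}$$

The map $x\mapsto\max_b\|g_b(W)x\|$ is a seminorm in real dimension $2M$. Let each $v_b$ range independently over a packing of unit $k'$-sparse vectors. Applying (13) to these tuples and their differences, the volume bound gives

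$$cJk'\log(eL/k')\le2M\log(1+28\sqrt q\,\Gamma).$$

Since $J\ge N/(16q)$ and $k/(64q)\le k'\le k$, the lower bound follows.

For the converse, take a matrix $\Phi$ with at most $Ck\log(eL/k)$ rows such that $\|v\|_2\le\|\Phi v\|_2\le2\|v\|_2$ for all $k$-sparse $v$ [22, Ch. 9]. Store $\Phi s[1],\dots,\Phi s[N]$ in delay lines. The real Fourier transform in time is orthogonal, commutes with $\Phi$, and makes each column of $s$ $k$-sparse. This gives (7) with $\Gamma=2$. ∎

### B. Probing the ongoing activity

Let $\rho=\max_{n\ne n'}|\langle u[n],u[n']\rangle|$, over $1\le n,n'\le N$. Each inner product is an average of $m$ independent centered cosines. Hoeffding's inequality gives

$$\mathbb P(\rho>t)\le2Ne^{-mt^2/2}.\tag{14}$$

From now on we condition on $V$. Let $b$ be a row of $B$, put $\xi_n=\langle b,u[n]\rangle$, and let $p$ be the common Gaussian density of the $\xi_n$.

The $\xi_n$ are far from independent, since there may be exponentially more of them than entries of $b$. We will correlate the network with a function of $\xi_n$ whose low moments behave as if they were independent.

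**Lemma V.1.** *In each regime, outside an event of probability $p_0$ depending only on $V$, there is a function $\chi$, with $\chi p$ a Schwartz function, such that for all $\alpha\in\mathbb R^N$,*

$$\mathbb E\Big|\sum_n\alpha_n\chi(\xi_n)\Big|^4\le\|\alpha\|_2^4,\qquad\int|(\chi p)''|\le1,\qquad\mathbb E\,\chi(\xi_1)f'(\xi_1)=\kappa.\tag{15}$$

*Proof.* We first show that for an integer $q\ge1$, if $\rho\le1/(4q)$ and $\sigma^2\ge2q\log N$, then

$$\mathbb E\Big|\sum_n\alpha_ne^{j\xi_n}\Big|^{2q}\le(q!+1)\|\alpha\|_2^{2q}.\tag{16}$$

Expand the left side over pairs of $q$-tuples. Pairs that are permutations of each other contribute at most $q!\|\alpha\|_2^{2q}$. Every other pair carries a factor $\exp(-\sigma^2\|\sum_nk_nu[n]\|_2^2/2)$, where $k$ is a nonzero integer vector with zero sum and at most $2q$ nonzero entries. By Gershgorin's theorem,

$$\Big\|\sum_nk_nu[n]\Big\|_2^2\ge(1-2q\rho)\|k\|_2^2\ge1.$$

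These pairs contribute at most $e^{-\sigma^2/2}\|\alpha\|_1^{2q}\le\|\alpha\|_2^{2q}$, which proves (16).

In regimes A and B, assume $\rho\le1/8$ and take $q=2$. Both $\chi=\frac14\cos$ and $\chi=\frac14\sin$ then satisfy the first condition in (15). They satisfy the second because $\int(p+2|p'|+|p''|)\le4$ for $\sigma\ge1$. The correlations with $f'$ are as follows.

- For sine, $\mathbb E\cos^2\xi_1\ge1/2$.
- For tanh, $\sigma\sqrt{2\pi}\,\mathbb E[f'(\xi_1)\cos\xi_1]\to\int\operatorname{sech}^2y\cos y\,dy=\pi/\sinh(\pi/2)$ as $\sigma\to\infty$.
- For ReLU, two integrations by parts give $\mathbb E[f'(\xi_1)\sin\xi_1]=p(0)-\int_0^\infty p''(y)\sin y\,dy=(\sigma\sqrt{2\pi})^{-1}+O(\sigma^{-2})$.

For large $C_0$ and small $c_0$, the correlation of $\chi$ with $f'$ is therefore at least $\kappa$. Scale $\chi$ down to obtain equality.

In regime C, assume $\rho\le m^{-1/4}$. The function $f'$ is bounded and nonconstant, so it is not a polynomial. It therefore has a nonzero coefficient on a normalized Hermite polynomial $\mathsf h_k$ of some degree $k\ge4\beta$. Since $\mathbb E\,\mathsf h_k(\xi_n)\mathsf h_k(\xi_{n'})=\langle u[n],u[n']\rangle^k$,

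$$\mathbb E\Big|\sum_n\alpha_n\mathsf h_k(\xi_n)\Big|^2\le(1+N\rho^k)\|\alpha\|_2^2\le2\|\alpha\|_2^2.$$

The $L^4$ norm of a Gaussian polynomial of degree $k$ is at most $3^{k/2}$ times its $L^2$ norm [23]. A small multiple of $\pm\mathsf h_k$ thus satisfies (15), and this defines $\kappa(f,\beta)$.

In all regimes, (14) bounds the exceptional probability by $p_0$. ∎

### C. A uniform correlation estimate

The triples $(w_i,b_i,z_i)$, where $b_i$ and $z_i$ are the rows of $B$ and $Z$, are i.i.d. We omit the index $i$ when discussing a single triple.

The variables $\omega_n=\sqrt2\cos((N+1-n)w)$ are orthonormal and independent of $(b,z)$. By (4) and (6),

$$\ell(F(s))=\sum_n\omega_nf\big(\xi_n+\langle z,s[n]\rangle\big).$$

For inputs $s,s',d$, put $s_\theta=(1-\theta)s'+\theta s$ and define

$$\gamma_n=\int_0^1f'\big(\xi_n+\langle z,s_\theta[n]\rangle\big)\,d\theta,\qquad Y(s,s',d)=\sum_n\omega_n\gamma_n\langle z,d[n]\rangle.$$

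Then $\ell(F(s)-F(s'))=Y(s,s',s-s')$.

Define the probe $h\in\mathbb R^{L\times N}$ by $h[n]=\omega_n\chi(\xi_n)z$, and write $H(v)=\langle h,v\rangle$. Averaging first over $w$ gives

$$\mathbb EY^2\le\|d\|_2^2,\qquad\mathbb EH(v)^2\le\|v\|_2^2,\qquad\mathbb E\|h\|_2^2\le NL.\tag{17}$$

Averaging first over $b$ and using (15) gives

$$\mathbb EH(v)^4\le4\,\mathbb E\Big(\sum_n\langle z,v[n]\rangle^2\Big)^2\le16\|v\|_2^4.\tag{18}$$

Let $[y]_t$ denote $y$ clipped to $[-t,t]$. Set $a=400/\kappa$ and $\tau=(200/\kappa)^2$.

**Lemma V.2.** *Assume (15). Let $\mathcal Q$ be a fixed set of quadruples $(s,s',d,v)$ with $s,s'\in\mathcal B_{2r}$ and $\|d\|_2,\|v\|_2\le1$, metrized by the largest of the four Euclidean distances. Let $\tilde h$ be a function of $h$ with $\|\tilde h\|_2\le\|h\|_2$. Suppose that $\mathbb E|\langle\tilde h-h,v\rangle|\le\kappa/(100\tau)$ for every $v$ occurring in $\mathcal Q$. Then, with probability at least $1-3\mathcal N(\mathcal Q)e^{-c\kappa^4m}$,*

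$$\sup_{\mathcal Q}\Big|\frac1m\sum_i[\langle\tilde h_i,v\rangle]_a\,[Y_i(s,s',d)]_\tau-\kappa\langle v,d\rangle\Big|\le0.07\kappa.$$

*Proof. Step 1: the mean.* Define

$$\Lambda(y)=\mathbb E\,\chi(\xi_1)f'(\xi_1+y)=\int f'(x)(\chi p)(x-y)\,dx.$$

By (15), $\Lambda(0)=\kappa$ and $|\Lambda''|\le1$. Orthonormality of the $\omega_n$ removes all terms involving two different times, so

$$\mathbb E[H(v)Y]=\sum_n\int_0^1\mathbb E\Big[\langle z,v[n]\rangle\langle z,d[n]\rangle\Lambda\big(\langle z,s_\theta[n]\rangle\big)\Big]d\theta.$$

Expand $\Lambda$ at zero. The constant term gives $\kappa\langle v,d\rangle$. The linear term is odd in $z$ and has mean zero. By Hölder's inequality, the remainder is at most

$$\tfrac32(2r)^2\sum_n\|v[n]\|_2\|d[n]\|_2\le6r^2=0.015\kappa.$$

*Step 2: clipping.* Write $H=H(v)$. By (17), (18) and Hölder's inequality,

$$\mathbb E\big|HY-[H]_a[Y]_\tau\big|\le\mathbb E\big[|HY|\mathbf 1_{|Y|>\tau}\big]+\tau\,\mathbb E(|H|-a)_+\le\frac2{\sqrt\tau}+\frac{16\tau}{a^3}=0.02\kappa.$$

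Replacing $h$ by $\tilde h$ costs at most $0.01\kappa$ more. Hence the summand $S=[\langle\tilde h,v\rangle]_a[Y]_\tau$ satisfies $|\mathbb ES-\kappa\langle v,d\rangle|\le0.045\kappa$.

*Step 3: one quadruple.* We have $|S|\le a\tau$ and $\mathbb ES^2\le a^2$. By Bernstein's inequality, the empirical mean of $S$ is within $0.01\kappa$ of $\mathbb ES$ except with probability

$$2\exp\Big(-\frac{cm\kappa^2}{a^2+a\tau\kappa}\Big)\le2e^{-c\kappa^4m}.$$

*Step 4: all quadruples.* Cover $\mathcal Q$ by $\mathcal N(\mathcal Q)$ cells of diameter at most $\eta$, and choose a reference quadruple in each. Within a cell, the argument of $f'$ in $\gamma_n$ differs from its reference value by at most $\eta\|z\|_2$. Let $o_n$ be the variation of $f'$ on the interval of this radius around the reference argument, averaged over $\theta$. Then $\gamma_n$ differs from its reference value by at most $o_n$.

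Because $f'$ has variation at most 1 on unit intervals, the integral of any translate of $p$ against $|df'|$ is at most $\int(p+|p'|)\le2$. Fubini's theorem gives $\mathbb E[o_n\mid z]\le4\eta\|z\|_2$.

Throughout the cell, $S$ differs from its reference value by at most

$$O=\min\Big\{2a\tau,\ \tau\eta\|h\|_2+\sqrt2\,a\|z\|_2\sum_n(\eta+o_n)\Big\}.$$

Here $\mathbb EO\le9\tau\eta NL\le0.005\kappa$ and $\mathbb EO^2\le2a\tau\,\mathbb EO$. By Bernstein's inequality, the empirical mean of $O$ is at most $0.01\kappa$ except with probability $e^{-c\kappa^4m}$. The target $\kappa\langle v,d\rangle$ changes by at most $2\eta\kappa$ within the cell.

A union bound over the cells gives total error at most $(0.045+0.01+0.01+2\eta)\kappa\le0.07\kappa$. ∎

*Proof of Theorem IV.2(a).* Apply Lemma V.2 with $\tilde h=h$ to the quadruples with distinct $s,s'\in T$ and $d=v=(s-s')/\|s-s'\|_2$. Their covering number is at most $\mathcal N(T)^2\mathcal N(T')$. We obtain

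$$0.93\kappa\le\frac am\sum_i|Y_i|=a\,\frac{\|F(s)-F(s')\|_\circ}{\|s-s'\|_2}.$$

Together with (6), this proves the lower bound.

By (4), $F$ is Lipschitz with constant $\sqrt{N/m}\,\|Z\|_{\rm op}$. Except with probability $e^{-m/2}$, we have $\|Z\|_{\rm op}\le2\sqrt m+\sqrt L\le3\sqrt{mL}$. This proves the upper bound. ∎

### D. Efficient recovery

The decoder needs an expression that is linear in $v$, so we truncate the probes in a way that does not depend on $v$.

- In the sparse case, let $\lambda=\sqrt{m/\log(NL)}$. Obtain $\tilde h$ by clipping each $\Psi$-coefficient of $h$ at $\lambda$, and write $\|v\|_\bullet=\|\Psi^Tv\|_1$.
- In the low-rank case, let $\lambda=\sqrt{m(N+L)/\log(NL)}$. Set $\tilde h=h\mathbf 1_{\|h\|_2\le\lambda}$, and let $\|v\|_\bullet$ be the nuclear norm.

**Lemma V.3.** *Assume the first condition in (15). Fix $R_0>0$ and a 1-Lipschitz function $\phi$ with $\phi(0)=0$. With probability at least $1-2(NL)^{-3}$,*

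$$\sup_{\|v\|_\bullet\le R_0}\Big|\frac1m\sum_i\phi(\langle\tilde h_i,v\rangle)-\mathbb E\phi(\langle\tilde h,v\rangle)\Big|\le\frac{20R_0\lambda\log(NL)}m.$$

*Proof.* Call the supremum $\Xi$. Symmetrization and the contraction principle each cost a factor of 2 inside a convex increasing function [24, Lemma 6.3 and Theorem 4.12]. Thus

$$\mathbb E\exp\Big(\frac{m\Xi}{4R_0\lambda}\Big)\le\mathbb E\exp\Big(\frac1\lambda\Big\|\sum_i\zeta_i\tilde h_i\Big\|_\bullet^*\Big),\tag{19}$$

where the $\zeta_i$ are independent random signs and $\|\cdot\|_\bullet^*$ is the dual norm.

In the sparse case, use (17) and $\cosh y\le1+y^2$ for $|y|\le1$. The right side of (19) is at most $2NL(1+\lambda^{-2})^m\le2(NL)^2$.

In the low-rank case, let $X_i$ be the symmetric dilation of $\zeta_i\tilde h_i/\lambda$, so that $\|X_i\|_{\rm op}\le1$. We have $\mathbb Ehh^T\preceq NI$ and $\mathbb Eh^Th\preceq LI$. Therefore $\mathbb Ee^{X_i}\preceq(1+(N+L)/\lambda^2)I$. The inequality

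$$\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}$$

from [25, Lemma 3.4] bounds (19) by $(N+L)NL\le2(NL)^2$.

Markov's inequality finishes both cases. ∎

*The decoder.* Let $x=F(s)+\epsilon$ be the observed state. Let $\Pi$ be the Euclidean projection onto $\mathcal B_{2r}$, which rescales each column separately. Start with $\hat s=0$ and $t=r\sqrt N$. While $t\ge6000\varepsilon/\kappa^2$, set $s'=\Pi\hat s$ and compute

$$g=s'+\frac t{\kappa m}\sum_i\Big[\frac{\ell_i(x-F(s'))}t\Big]_\tau\tilde h_i.\tag{20}$$

Then replace $\hat s$ by the best $K$-sparse, or rank-$R$, approximation of $g$, and halve $t$.

*Proof of Theorem IV.2(b).* Let $\mathcal V$ be the set of inputs of norm at most 1 that are $2K$-sparse, or have rank at most $2R$. Put $\delta=\sqrt{D\log(NL)/m}$. The hypothesis on $m$ ensures that $30\delta\le\kappa/(100\tau)$.

For $v\in\mathcal V$ we have $\mathbb E|\langle\tilde h-h,v\rangle|\le\sqrt2\,\delta$. Indeed, in the sparse case (17) gives

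$$\mathbb E|\langle\tilde h-h,v\rangle|\le\|\Psi^Tv\|_1/\lambda.\tag{21}$$

In the low-rank case, Cauchy–Schwarz gives the bound $\mathbb P(\|h\|_2>\lambda)^{1/2}\le\sqrt{NL}/\lambda\le\delta$.

Apply Lemma V.3 with $\phi(y)=(|y|-a)_+$ and $R_0=\sqrt{2K}$ or $\sqrt{2R}$. Using (18), we get

$$\sup_{v\in\mathcal V}\frac\tau m\sum_i\big(|\langle\tilde h_i,v\rangle|-a\big)_+\le\tau\Big(\frac{16}{a^3}+21\sqrt2\,\delta\Big)\le0.02\kappa.\tag{22}$$

Next let $\mathcal Q$ consist of the quadruples $(s,s',d,v)$ with

$$s'=\Pi(s+t\Delta),\qquad d=(s-s')/t,$$

where $s\in T$, $\Delta,v\in\mathcal V$ and $0<t\le r\sqrt N$. Since $\Pi$ is nonexpansive and fixes $s$, we have $\|d\|_2\le1$.

For $t\le r$ the projection is inactive and $d=-\Delta$. We may therefore compute $d$ with $\max(t,r)$ in place of $t$. It follows that the quadruple is a $C(\sqrt N+1/r)$-Lipschitz function of $(s,\Delta,v,t)$.

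For $0<\delta'<1$, the set $\mathcal V$ has a $\delta'$-net of size at most $(CNL/\delta')^{CD}$. This follows by counting supports in the sparse case, and from [26, Lemma 3.1] in the low-rank case. Since $T\subset\sqrt N\,\mathcal V$,

$$\log\mathcal N(\mathcal Q)\le CD\log(NL/\kappa).$$

Thus the conclusion of Lemma V.2 holds on $\mathcal Q$ except with probability $(NL)^{-3}$.

On these events we prove by induction that $\|\hat s-s\|_2\le t$. This is true initially. If it holds at some iteration, then $\Delta=(\hat s-s)/t$ lies in $\mathcal V$. For every $v\in\mathcal V$, (20) gives

$$\frac\kappa t\langle g-s,v\rangle=\frac1m\sum_i\langle\tilde h_i,v\rangle\Big[Y_i(s,s',d)+\frac{\ell_i(\epsilon)}t\Big]_\tau-\kappa\langle v,d\rangle.$$

Clipping the first factor at $a$ changes the right side by at most $0.02\kappa$, by (22). Removing the noise then changes it by at most $a\|\epsilon\|_\circ/t\le0.1\kappa$. What remains is at most $0.07\kappa$ in absolute value, by Lemma V.2. Hence $|\langle g-s,v\rangle|\le t/5$.

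The new estimate $\hat s_+$ is at least as close to $g$ as $s$ is. Therefore

$$\|\hat s_+-s\|_2^2\le2\langle g-s,\hat s_+-s\rangle\le\tfrac25t\,\|\hat s_+-s\|_2.$$

This closes the induction. After $k$ iterations $t=2^{-k}r\sqrt N$, and if the decoder stops earlier then $t<6000\varepsilon/\kappa^2$. ∎

### E. The gated network

*Proof of Theorem IV.3.* Take $\chi=\frac14\cos$ and $q=\lceil\log(NL)\rceil$. The assumptions on $m$ force $q\ge2$. By (14), $\rho\le1/(4q)$ except with probability $(NL)^{-2}$. On this event, (16) holds for both $2$ and $q$. Hence the first condition in (15) holds, as do the bounds on $H$ in (17) and (18).

For the network (9), $\ell_i(Av)=4H_i(v)$. For unit $v$, (16) and Minkowski's inequality give

$$\mathbb E|H(v)|^{2q}\le16^{-q}(q!+1)\,\mathbb E\Big(2\sum_n\langle z,v[n]\rangle^2\Big)^q\le q^{2q}.$$

Since $\lambda\ge e^2q$, each $\Psi$-coefficient of each $h_i$ exceeds $\lambda$ in modulus with probability at most $(NL)^{-4}$. Thus $\tilde h_i=h_i$ for all $i$, except with probability $(NL)^{-2}$.

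We also have $\mathbb EH(v)^2\ge\|v\|_2^2/32$. With (17), (18) and Hölder's inequality, this gives $c\|v\|_2\le\mathbb E|H(v)|\le\|v\|_2$.

Apply Lemma V.3 with $\phi(y)=|y|$ and $R_0=1$. By (21) and homogeneity, every $v$ satisfies

$$c\|v\|_2-\frac{84}\lambda\|\Psi^Tv\|_1\le\|Av\|_\circ\le4\|v\|_2+\frac{84}\lambda\|\Psi^Tv\|_1.$$

Because $\lambda$ is at least a large multiple of $\sqrt K$, the claim for sparse vectors follows. By (6), so does the inequality

$$\|v\|_2\le C\|Av\|_2+\frac{\|\Psi^Tv\|_1}{4\sqrt K}\qquad\text{for all }v.$$

Now take $v=\hat s-s$. Feasibility in (3) gives $\|Av\|_2\le2\varepsilon$. Minimality gives $\|\Psi^Tv\|_1\le2\sqrt K\|v\|_2+2\|\Psi^T(s-s_K)\|_1$. Substituting these two bounds proves the recovery guarantee. ∎

### F. Optimality and feedback

*Optimality.* Suppose that a random network with $M$ nodes satisfies (5). Suppose also that, with probability at least $1/2$, it satisfies $\|F(s)-F(s')\|_2\ge c'\|s-s'\|_2$ on the $K$-sparse inputs in $\mathcal B_r$.

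Take the packing of Section V-A in the basis $\Psi$, scaled to norm $r$. By Markov's inequality, some realization has both this lower bound and an average of $\|F(s)-F(0)\|_2^2$ over the packing of at most $4r^2$. Half of the images then lie within $\sqrt8\,r$ of $F(0)$, and they are $c'r$-separated. The volume bound gives $M\gtrsim K\log(eNL/K)$, with a constant depending only on $c'$.

*Feedback.* Let $f$ be sine or tanh. Add $Gx[n-1]$ to its argument in (4), where $G$ is any matrix with $\|G\|_{\rm op}\le1/N$, and call the resulting map $F_G$. Work on the event in the proof of Theorem IV.2(a).

Since $\|x[n]\|_2\le n$, feedback changes each gain $f'$ by at most $N\|G\|_{\rm op}$. The derivative $y[n]$ of the state in a unit input direction $v$ satisfies

$$\|y[n]\|_2\le(1+\|G\|_{\rm op})\|y[n-1]\|_2+3\sqrt L\,\|v[n]\|_2,$$

so $\|y[n]\|_2\le3e\sqrt{NL}$. Subtract the derivative recursions with and without feedback, and sum over $n$. This shows that $F_G-F$ is Lipschitz with constant at most $12N^{3/2}\sqrt L\,\|G\|_{\rm op}$. The lower bound in (8) therefore persists, with half its constant, whenever $\|G\|_{\rm op}\le c\kappa^2/(N^{3/2}\sqrt L)$.

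## VI. Conclusions

The coherence factor in linear STM bounds reflects a limit shared by all differentiable networks at rest. At bounded condition number, and for $K,N$ above a constant, their optimal size for Fourier-sparse inputs is of order $Nk\log(eL/k)$, where $k=\min(K,L)$. Ongoing oscillations passed through random nonlinear units remove this limit. For sine units, and for all admissible non-affine units at polynomial lengths, $O(K\log(NL))$ nodes store bounded $K$-sparse inputs in any fixed basis.

Two restrictions remain. The analysis relies on the block structure of (4) and allows only weak feedback through the nonlinear units, so it does not cover (1) with one dense random $W$ and strongly saturating nodes. It also requires accurate oscillators: errors $\delta_n$ in $u[n]$ contribute up to $m^{-1/2}\|B\|_{\rm op}\sum_n\|\delta_n\|_2$ to the cumulative noise. Whether the same capacity is possible without these restrictions is open.
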